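# Nearly Tight Bounds for Private Interactive Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, $n$ users want to learn their binary grades for $m$ objects while probing few of them. If $t=\alpha n$ users lie within Hamming distance $D$ of a user, known algorithms recover her grades with $O(D)$ errors, but they publish the outcome of every probe. We study the cost of $(\varepsilon,\delta)$-differential privacy for each user's entire preference vector. The following bounds ignore logarithmic factors, and assume that $D\ge1$, that $D/m$ is below a small constant, and that $\delta$ is polynomially small.

Suppose the system is trusted and the users are honest. If the choice of probes is hidden and $\varepsilon\gtrsim1/\sqrt t$, there is a threshold at $t=\sqrt D/\varepsilon$. Above it privacy costs no extra probes, and below it $\Omega(m)$ probes are needed. If the choice of probes is visible, the optimal probe complexity is $m/(\varepsilon t)+mD/(\varepsilon t)^2+\min\{1/\alpha,m/D\}$, capped at $m$. With $1/\alpha$ times more probes, both upper bounds withstand any number of dishonest users. Without a trusted system, $1/\alpha^2$ probes suffice for honest users when $t\gtrsim\sqrt{mn}/\varepsilon$, and $\Omega(m)$ are needed for smaller $t$.

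## 1 Introduction

An interactive recommender serves $n$ users, each of whom has an unknown grade for each of $m$ objects. A user discovers a grade by *probing* the object. The task is to estimate all grades while keeping down the *probe complexity*, which is the largest number of probes made by one user. Collaboration helps users whose taste is shared. A user is $(\alpha,D)$-*prevalent* if $t=\alpha n$ users are within Hamming distance $D$ of her, and we want every such user to make $O(D)$ errors.

Nisgav and Patt-Shamir [19], improving on [1, 10], give two algorithms for this task. For $m=O(n)$, their Algorithm **S** uses $O(\frac D\alpha\log^2n)$ probes. Their Algorithm **A** uses $O(\frac1\alpha\log^3n)$ probes, independently of $D$, even when many users are *esoteric*, that is, not prevalent.

These algorithms post all probe results on a public billboard. A few ratings can identify a person, especially unusual ones [18], so esoteric users are exposed although they are promised nothing in return. Giving the grades to a trusted system does not by itself solve the problem, because the questions and estimates that one user receives depend on the answers of the others.

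We therefore ask that everything seen by all other users be differentially private with respect to a user's whole preference vector. This must hold for every user, prevalent or not. There are two natural versions. With *hidden probes*, only the user and the system know which objects she probed. With *visible probes*, everybody knows which books she read, and only her opinions are secret.

**Our contribution.** We determine the probe complexity of both versions, for honest users and a trusted system, up to factors polylogarithmic in $mn/(\varepsilon\delta)$. The notation $\tilde O,\tilde\Theta$ hides such factors. Assume that $D\ge1$ and that $D/m$ and $\delta t^2$ are below small constants. Even without privacy, $\Omega(B^*)$ probes are necessary, where
$$B^*=\frac mt+\min\Big\{\frac1\alpha,\frac mD\Big\}.$$

- *Hidden probes* (Theorems 1 and 2). If $t$ exceeds $\sqrt D/\varepsilon+1/\varepsilon^2$ by a polylogarithmic factor, then $\tilde O(B^*)$ probes suffice. If $t<\sqrt D/(200\varepsilon)$, then more than $m/10$ probes are needed, even to get down to $m/10$ errors. Thus the necessary size of a community is governed by its radius, and depends only polylogarithmically on the number of objects.
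- *Visible probes* (Theorems 1 and 2). The optimal probe complexity is
$$\tilde\Theta\Big(\min\Big\{m,\ B^*+\frac m{\varepsilon t}+\frac{mD}{(\varepsilon t)^2}\Big\}\Big).$$
So a term linear in $D$, which Algorithm **A** avoids, cannot be avoided here.
- *Dishonest users* (Theorem 3). With $\tilde O(1/\alpha)$ times more probes, both upper bounds hold for every user who has $t$ honest users within distance $D$, whatever all the others do.
- *No trusted system* (Theorem 4). For honest users, $\tilde O(1/\alpha^2)$ probes suffice if $t$ exceeds $\sqrt{mn}/\varepsilon$ by a polylogarithmic factor. If $t<\sqrt{mn}/(400\varepsilon)$ and $\delta\le1/(100n)$, then $\Omega(m)$ are needed.

We do not claim that the powers of $1/\alpha$ in the last two items are optimal.

All the algorithms begin with a private reduction that replaces each preference vector by a string of $\tilde O(D)$ bits. Any one bit is cheap to read, and an estimate of the string with a small constant fraction of errors determines the preference vector up to $O(D)$ errors. Privacy is then paid on about $D$ coordinates instead of $m$.

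**Related work.** Awerbuch et al. [2] solve the case $D=0$, and Alon et al. [1] the first cases with $D>0$. Gilbert et al. [10] tolerate $O(\alpha n)$ dishonest users, and [19] bounds the number of users whom the dishonest can harm. Steinhardt et al. [21] handle a dishonest majority, with an additive error guarantee. None of these algorithms is private. Our reduction combines the halving recursion of [1, 2] with the random partitions and majority vote of Algorithm **S**. Grouping users by a common sample and then voting is from [10, 19].

Our notion of privacy is joint differential privacy [14], applied to questions as well as outputs. Known user-level private algorithms for matrix completion, such as [13], rely on low-rank structure and need a number of users polynomial in $m$. Banerjee et al. [3] learn item clusters under local privacy in a stochastic model. Gilbert, Liu and Yu [11] bound the number of bad recommendations made to one client. Private clustering [9] assumes that the vectors are fully known, which here means $m$ probes. We know of no earlier private algorithm for worst-case reconstruction from few probes.

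We use standard privacy tools and credit them where they appear. Chen et al. [5] showed that secretly sampling coordinates amplifies privacy in mean estimation. Our main lower bound uses the fingerprinting distribution of Tardos [22], in the way initiated by Bun et al. [4]. Padding the code with unanimous columns is an idea of Peter et al. [20]. We extend that argument to adaptive probing and derive a trade-off with the number of probes.

**Organization.** Section 2 defines the model. Section 3 gives the reduction, and Section 4 the algorithm for honest users. Section 5 proves the matching lower bounds. Sections 6 and 7 treat dishonest users and an untrusted system.

## 2 Preliminaries

**Instances.** Each honest user $i$ has a fixed vector $A_i\in\{\pm1\}^m$ and follows the algorithm. Dishonest users may coordinate, know all grades and send arbitrary messages, but they cannot foresee coin tosses. We write $\mathrm{dist}$ for Hamming distance. The integers $t=\alpha n$ and $1\le D\le m$ are known. An honest user $i$ is *prevalent* if there is a set $P(i)$ of $t$ honest users $u$ with $\mathrm{dist}(A_u,A_i)\le D$.

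**Algorithms and outputs.** In synchronous rounds, a randomized system asks users to probe objects and receives their replies over private channels. It may post on the billboard. Finally each user $i$ gets an estimate $\hat A_i\in\{\pm1\}^m$. Accuracy is required only for prevalent users.

**Privacy.** The *outside view* of an honest user $u$ consists of the billboard and everything the other users see, including their questions and outputs. With visible probes it also contains the objects that $u$ probed. Let $0<\varepsilon\le1$ and $0<\delta<1/2$. An algorithm is $(\varepsilon,\delta)$-*private* if, for every honest $u$, every behavior of the other users, every two values $a,a'$ of $A_u$, and every set $\mathcal E$ of outside views,
$$\Pr\nolimits_a[\mathcal E]\le e^\varepsilon\Pr\nolimits_{a'}[\mathcal E]+\delta .$$
Privacy parameters add up when steps are run in sequence. Moreover [7], for any $\delta'>0$, a sequence of $k$ adaptively chosen $(\varepsilon_1,\delta_1)$-private steps is private with parameters
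$$\big(\varepsilon_1\sqrt{2k\ln(1/\delta')}+k\varepsilon_1(e^{\varepsilon_1}-1),\ \ k\delta_1+\delta'\big).\tag{1}$$

**Notation.** Let $c_0,c_1,c$ be sufficiently large constants, chosen in this order, and put
$$\Lambda=\Big\lceil c_0\ln\frac{mn}{\varepsilon\delta}\Big\rceil,\qquad\rho=\frac1{2500},\qquad\nu=\frac D\rho,\qquad M=\nu\Lambda^2 .$$
We write *w.h.p.* for events that fail with probability $O(e^{-\Lambda})$ given the past, and for intersections of such events. We use $O((mn\Lambda)^5)$ of them, so all hold together with probability at least $1-\delta/(16mn)$.

By Bernstein's inequality, a sum of independent variables in $[0,w]$ whose expectation is $\mu$ is w.h.p. at most $2\mu+2\Lambda w$. We bound probe counts in this way. To make the bounds hold always, a user who reaches her bound stops. This adds at most $\delta/4$ to the second privacy parameter.

**Simple bounds on probe complexity.** Let $C$ be a positive integer constant with $CD\le m/10$. Suppose that $B$ probes give each prevalent user at most $CD$ errors with probability $0.9$. Then $B=\Omega(B^*)$, by two standard arguments.

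First, let $t$ users share a uniformly random vector. If $tB\le m/2$, half the objects are probed by none of them, so the expected error is at least $m/4$. The guarantee allows only $m/5$.

Second, take $g=\min\{\lfloor\frac{n-1}t\rfloor,\lfloor\frac m{CD+1}\rfloor\}$ disjoint sets of $CD+1$ objects. For each set, let $t$ users like exactly that set. One more user copies a random one of these tastes. She must identify her set, and all her answers are negative until she hits it. Hence $B+1\ge0.9g$.

## 3 Algorithm C: Reduction to $\tilde O(D)$ bits

In this section we present the reduction. It works in the presence of dishonest users.

**Tool: Polls.** A *poll* has a rate $p\le1/2$ and a noise level $\sigma\ge1$. The system includes each user independently with probability $p$. An included user probes objects chosen using only the billboard and fresh coins. She then sends at most one message, which depends on the billboard, her grades and these coins. The system publishes a randomized function of the messages that is $(1/\sigma,e^{-\Lambda})$-private with respect to adding or removing one message.

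**Lemma 1.** *A sequence of $Q\le(mn\Lambda)^5$ polls is $(\varepsilon/3,\delta/4)$-private*

*(a) with hidden probes, if $p\sqrt{Q\Lambda}\le\varepsilon/60$;*

*(b) with visible probes, if $\sqrt{(pQ+\Lambda)\Lambda}\le\sigma\varepsilon/60$.*

*Proof.* (a) This is the usual amplification by sampling. Consider one poll, and condition on the earlier outside view and on the other users' inclusions and messages. Let $\pi$ be the probability of a set of published values when $u$ is not included. Whatever $A_u$ is, the actual probability lies between $(1-p)\pi$ and $(1-p+ep)\pi+e^{-\Lambda}$. So the poll is $(6p,e^{-\Lambda})$-private. Apply (1) with $\delta'=e^{-\Lambda}$.

(b) Condition on the set of polls that include $u$, which is independent of the grades. W.h.p. it has at most $2(pQ+\Lambda)$ members. Given the billboard, her choice of probes is independent of her grades. Replacing her message amounts to a removal and an addition, so each of these polls is $(2/\sigma,4e^{-\Lambda})$-private. The other polls do not use her grades. Apply (1) again. ∎

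In a *histogram poll* [15], the system discards malformed messages and adds Laplace noise of scale $\sigma$ to the count of each message that occurs. It publishes the messages whose noisy count is at least $pt/4$, together with these counts. We always have
$$pt\ge c_1\Lambda\sigma .\tag{2}$$
This is indeed a poll. An added message either shifts an existing count by one, which changes probabilities by a factor of at most $e^{1/\sigma}$, or it is new, and is published with probability at most $e^{-\Lambda}$. W.h.p. every noise value is at most $pt/100$ in absolute value, and at most $2pn$ users are included. Then at most $L=\lfloor10/\alpha\rfloor$ messages are published. If there are more, we keep only $L$ of them.

The parameters of histogram polls are as follows.
$$\text{Hidden probes:}\quad p=\frac{c_1\Lambda}t,\quad\sigma=1,\quad\text{assuming }\ t\ge c\Lambda^3\Big(\frac{\sqrt D}\varepsilon+\frac1{\varepsilon^2}\Big).\tag{3}$$
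$$\text{Visible probes:}\quad p=c\Big(\frac{\Lambda^2}{\varepsilon t}+\frac{\Lambda^5D}{(\varepsilon t)^2}\Big),\quad\sigma=\frac{pt}{c_1\Lambda}.\tag{4}$$
If (4) gives $p>1/2$, each user simply probes all $m\le2pm$ objects.

With these choices, Lemma 1 covers $Q\le M+2\Lambda/p$ polls. In case (3),
$$p\sqrt{Q\Lambda}=O\big(\Lambda^{5/2}\sqrt D/t+\Lambda^{3/2}/\sqrt t\big).$$
In case (4), $(pQ+\Lambda)\Lambda=O(pD\Lambda^3+\Lambda^2)$, while $(\sigma\varepsilon)^2\ge c\,c_1^{-2}\max\{pD\Lambda^3,\Lambda^2\}$.

**Tool: Partitions.** Algorithm **S** of [19] votes over several random partitions. We need the vote to succeed even when an adversary chooses which parts are wrong. The proof is the standard union bound for samplers.

**Lemma 2.** *There are $\Lambda$ partitions of the objects, each into $\nu$ possibly empty blocks, with the following properties. Every block has at most $2m/\nu+2\Lambda$ objects. For every set $\mathcal B$ of at most $\nu\Lambda/10$ blocks, fewer than $4\nu$ objects have at least half of their $\Lambda$ blocks in $\mathcal B$.*

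*Proof.* In each partition, place each object in an independent uniformly random block. The size bound holds w.h.p. Fix the indices of the blocks in $\mathcal B$. By Hoeffding's inequality, an object has at least half its blocks in $\mathcal B$ with probability at most $e^{-0.32\Lambda}$. Objects are independent, so there are $4\nu$ such objects with probability at most $(me^{-0.32\Lambda})^{4\nu}\le e^{-\nu\Lambda}$. There are at most $2^{\nu\Lambda}$ choices of $\mathcal B$. ∎

Fix such partitions, and let
$$\kappa=\min\{L,\ 2m/\nu+2\Lambda\}=\tilde O(\min\{1/\alpha,m/D\}).$$

**Algorithm description.** For each block, the algorithm publishes a *list* of at most $L$ vectors. Every list has a *test set* of at most $\kappa$ objects on which its vectors are pairwise distinct: repeatedly add an object that separates two vectors not yet separated. A user's *match* is the listed vector, if any, that agrees with her on the test set. If her true vector is listed, it is her match.

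> **Algorithm C**
> 1. Cut each nonempty block into as few pieces of at most $\lceil pm\rceil$ objects as possible. Make them the leaves of a binary tree.
> 2. At each leaf run a histogram poll. An included user probes the piece and sends her grades.
> 3. At each internal node, bottom up, run a histogram poll. An included user probes the test sets of the two children. If she has both matches, she sends their concatenation.
>
> The list of a node consists of its published messages. The list of a block is that of its root. An empty block lists the empty vector.

A user's *symbol* on a block is the index of her match in the block's list, or $0$ if she has none. Encode the $L+1$ symbols by words in $\{\pm1\}^\Lambda$ at pairwise distance at least $\Lambda/4$. Such words exist by the Gilbert–Varshamov bound. Concatenating over the $\nu\Lambda$ blocks gives each honest user $u$ a string $x_u\in\{\pm1\}^M$.

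Once the lists are published, $x_u$ is fixed, and $u$ can *read* any of its bits with at most $\kappa$ probes. An esoteric user's matches may be far from her true grades. This does no harm, because from now on we work only with the strings.

For $y\in\{\pm1\}^M$, define $\mathrm{Decode}(y)$ as follows. On each block, find the nearest code word and take the listed vector it names, or an arbitrary vector if it names none. Give each object the majority of the $\Lambda$ grades it receives in this way.

**Analysis.**

**Lemma 3.** *Algorithm **C** is $(\varepsilon/3,\delta/4)$-private and uses $\tilde O(pm+\kappa)$ probes per user. W.h.p., whatever the dishonest users do, every prevalent user $i$ satisfies:*

*(a) $\mathrm{dist}(x_u,x_i)\le\rho M$ for all $u\in P(i)$;*

*(b) if $\mathrm{dist}(y,x_i)\le28\rho M$, then $\mathrm{dist}(\mathrm{Decode}(y),A_i)<10^4D$.*

*Proof.* Each partition gives at most $\nu+1/p$ leaves and at most $1/p$ internal nodes, so Lemma 1 gives privacy. The leaves have total size $\Lambda m$, so w.h.p. they cost a user $O(\Lambda\lceil pm\rceil)$ probes. She is included at $O(\Lambda)$ internal nodes, each costing at most $2\kappa$ probes.

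A user $u\in P(i)$ differs from $i$ on at most $D=\rho\nu$ blocks of each partition. A symbol depends only on the user's grades in the block, so (a) follows.

Call a block *good* if at least half of $P(i)$ agree with $i$ on all of it. By Markov's inequality, at most a $2\rho$ fraction of the blocks are not good. We claim that at every node of a good block, the restriction of $A_i$ is listed. At a leaf, the $t/2$ or more agreeing users send this restriction if included. At an internal node they do so by induction. By (2) and the Chernoff bound, w.h.p. at least $3pt/8$ of them are included, so the message is published. This proves the claim. In particular, on a good block the symbol of $i$ names her true vector.

Decoding recovers the symbol of $i$ on every block where $y$ has fewer than $\Lambda/8$ errors. This excludes at most a $224\rho$ fraction of the blocks. Hence the decoded vector differs from $A_i$ on at most a fraction $226\rho<1/10$ of the blocks. By Lemma 2, the majority is wrong on fewer than $4\nu=10^4D$ objects. ∎

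## 4 Algorithm H: Honest users

In this section all users are honest for the purpose of accuracy, and any number of them may be esoteric. Privacy holds against arbitrary behavior. We write $\mathrm{rd}$ for Hamming distance divided by length.

**Tool: Private covering.** We use the covering method of Gupta et al. [12], and include its short proof. Each user $u$ sends a *sketch* $s_u\in\{\pm1\}^\psi$, where $\psi=\lceil c_1\Lambda\rceil$. A center $z\in\{\pm1\}^\psi$ *covers* $u$ if $\mathrm{rd}(z,s_u)\le2\rho$. Let $\eta=\varepsilon/(15\Lambda)$.

Procedure COVER has $\lfloor2/\alpha\rfloor+1$ rounds. In round $r$ it publishes a center $z_r$, drawn with probability proportional to
$$\exp\big(\eta\cdot\#\{\text{users covered by }z_r\text{ and by no earlier center}\}\big).$$
The newly covered users form the *cluster* $U_r$. Clusters are not published, but each user can compute her own.

**Lemma 4.** *COVER is $(\varepsilon/3,\delta/4)$-private. W.h.p., in each round $|U_r|$ is within $t/2$ of the largest possible value.*

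*Proof.* Fix the other users' sketches, and compare a run with $u$ to a run without her. For a sequence of centers, let $r^*$ be the first round whose center covers $u$, or the last round if there is none. Let $w_r$ be the probability, in the run without $u$ and given the earlier centers, that $z_r$ covers her. The ratio of the probabilities of the sequence with and without $u$ is
$$e^{\eta\cdot\mathbf 1[z_{r^*}\text{ covers }u]}\prod_{r\le r^*}\big(1+(e^\eta-1)w_r\big)^{-1}.$$
It lies between $\exp(-2\eta\sum_{r\le r^*}w_r)$ and $e^\eta$.

In the run without $u$, the quantity
$$\mathbf 1[u\text{ is not covered in rounds }1,\dots,r]\cdot e^{w_1+\dots+w_r}$$
is a supermartingale, because $(1-w)e^w\le1$. So $\sum_{r\le r^*}w_r\le\Lambda+1$, except with probability $e^{-\Lambda}$. Passing through the run without $u$, we get for any two sketches $s,s'$ of $u$ that
$$\Pr\nolimits_s[\mathcal E]\le e^\eta\big(e^{2\eta(\Lambda+1)}\Pr\nolimits_{s'}[\mathcal E]+e^{-\Lambda}\big).$$
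This proves privacy.

There are $2^\psi$ centers, so w.h.p. the chosen one falls short of the best by at most $(\psi+\Lambda)/\eta=O(\Lambda^2/\varepsilon)$. This is at most $t/2$, by (3), or by (4) and $p\le1/2$. ∎

**Algorithm description.**

> **Algorithm H**
> 1. Run Algorithm **C**.
> 2. Publish $\psi$ independent uniform positions in $\{1,\dots,M\}$. Each user $u$ reads these bits of $x_u$ as her sketch. Run COVER.
> 3. For each position $j\le M$ run a histogram poll. An included user $u$ reads $x_{u,j}$. If she belongs to a cluster $U_r$, she sends $(r,x_{u,j})$.
> 4. User $i$ finds the first $r$ with $\mathrm{rd}(z_r,s_i)\le4\rho$. She sets $y_j$ to the bit $b$ for which $(r,b)$ has the larger published count in poll $j$, and outputs $\mathrm{Decode}(y)$.
>
> Unpublished counts are taken to be zero. Undefined choices are arbitrary.

**Analysis.**

**Lemma 5.** *W.h.p., every prevalent user $i$ obtains $y$ with $\mathrm{dist}(y,x_i)\le28\rho M$.*

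*Proof.* The positions are drawn after the strings are fixed. So w.h.p. $|\mathrm{rd}(s_u,s_v)-\mathrm{rd}(x_u,x_v)|\le\rho$ for all $u,v$. By Lemma 3(a), the center $s_i$ covers all of $P(i)$, and a center farther than $4\rho$ from $s_i$ covers none of $P(i)$.

Therefore, up to and including the first round $r$ with $\mathrm{rd}(z_r,s_i)\le4\rho$, every cluster has at least $t/2$ users. Clusters are disjoint, so this round exists. Each $u\in U_r$ has $\mathrm{rd}(s_u,s_i)\le6\rho$, and hence $\mathrm{rd}(x_u,x_i)\le7\rho$.

By Markov's inequality, on all but $28\rho M$ positions $j$, at least three quarters of $U_r$ agree with $i$. For such $j$, w.h.p. the message $(r,x_{i,j})$ is sent at least $0.7p|U_r|$ times, and $(r,-x_{i,j})$ at most $0.3p|U_r|$ times. The noise is at most $pt/100\le0.02p|U_r|$. So the first message is published and has the larger count. ∎

**Theorem 1.** *Algorithm **H** is $(\varepsilon,\delta)$-private. If all users are honest, then with probability at least $1-1/(16mn)$ every prevalent user makes fewer than $10^4D$ errors. The probe complexity is*

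*(a) $\tilde O(B^*)$ with hidden probes, provided $t\ge c\Lambda^3(\sqrt D/\varepsilon+1/\varepsilon^2)$;*

*(b) $\tilde O\big(B^*+\frac m{\varepsilon t}+\frac{mD}{(\varepsilon t)^2}\big)$ with visible probes.*

*Proof.* Each of Steps 1–3 is $(\varepsilon/3,\delta/4)$-private. In Step 4 a user consults only the billboard and her own grades. Accuracy follows from Lemmas 3(b) and 5.

In Steps 2 and 3 a user reads $O(pM+\Lambda)$ bits. Since $M\kappa=\tilde O(m)$, the total number of probes is $\tilde O(pm+\kappa)$. Substitute (3) or (4). ∎

## 5 Lower bounds

The bounds in this section apply to every private algorithm, and use only honest users. Fix such an algorithm with probe complexity $B\le m/10$. Suppose that each prevalent user makes at most $m/10$ errors with probability at least $0.9$.

**The instance.** Users $1,\dots,t$ form the *group*, and all other users have the all-ones vector. Put $\Delta=D/100$ and $\theta=\Delta/m$. Each object $j$ independently gets a bias $q_j$:

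- With probability $\theta$ it is *contested*, and $q_j$ has density $1/(\pi\sqrt{1-q^2})$ on $(-1,1)$.
- Otherwise $q_j$ is uniform in $\{\pm1\}$.

Given the biases, the grades $A_{u,j}$ of the group are independent with mean $q_j$. Let $J$ be the set of contested objects. With probability at least $0.99$ we have $|J|\le D$, and then user 1 is prevalent. So her expected error is at most $0.21m$.

Define the *score* $\xi_{u,j}=(A_{u,j}-q_j)/\sqrt{1-q_j^2}$ for $j\in J$, and $\xi_{u,j}=0$ otherwise. Given the biases, the scores of contested objects are independent, with mean $0$ and variance $1$.

**Tool: Fingerprinting.** The following identity underlies Tardos's code [22].

**Lemma 6.** *Let $a\in\{\pm1\}^t$ be the group's grades for a contested object, and let $\xi_1,\dots,\xi_t$ be their scores. For every function $f$,*
$$\mathbb E\Big[f(a)\sum_u\xi_u\Big]=\frac{f(\mathbf 1)-f(-\mathbf 1)}\pi .$$

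*Proof.* Let $g(q)=\sum_af(a)\prod_u\frac{1+qa_u}2$. Since $\frac{a_u}{1+qa_u}=\frac{a_u-q}{1-q^2}$, the expectation given $q$ is $\sqrt{1-q^2}\,g'(q)$. Integrating against the density gives $(g(1)-g(-1))/\pi$. ∎

**Analysis.** Let $F_j=\hat A_{1,j}$, with two exceptions. We set $F_j=0$ if user 1 probed $j$. With visible probes, we also set $F_j=0$ if more than $k=10tB/m$ group members probed $j$. The second rule prevents the algorithm from gaining by steering its probes toward contested objects. Each rule affects at most $m/10$ objects.

Put $G_{u,j}=F_j$ with hidden probes, and $G_{u,j}=F_j\cdot\mathbf 1[u\text{ probed }j]$ with visible probes. Let
$$Z_u=\sum_jG_{u,j}\,\xi_{u,j},\qquad r_u=\mathbb E\sum_{j\in J}|G_{u,j}| .$$
We show first that accuracy makes the $Z_u$ large, and then that privacy keeps them small.

**Lemma 7.** $\sum_{u=2}^t\mathbb EZ_u\ge\Delta/5$.

*Proof.* Fix the biases, the coins, and all grades except $A_{u,j}$. Whether $u$ ever probes $j$ does not depend on $A_{u,j}$. If she does not, then neither does $F_j$. So unprobed grades contribute nothing to $\mathbb E[F_j\xi_{u,j}]$. In both versions, therefore, $\mathbb EZ_u=\sum_j\mathbb E[F_j\xi_{u,j}]$ and $\mathbb EZ_1=0$.

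Let $f_j(a)$ be the expectation of $F_j$ given that the group's grades for $j$ are $a$. Objects are independent and the algorithm sees only grades, so conditioning further on $q_j$ changes nothing. Write $h_j=f_j(\mathbf 1)-f_j(-\mathbf 1)$. By Lemma 6, and because uncontested objects are unanimous,
$$\mathbb E\Big[F_j\sum_u\xi_{u,j}\Big]=\frac{\theta h_j}\pi,\qquad\mathbb E\big[F_jA_{1,j}\mathbf 1[j\notin J]\big]=\frac{(1-\theta)h_j}2 .$$
Next,
$$\sum_{j\notin J}F_jA_{1,j}\ge m-|J|-2\,\mathrm{dist}(\hat A_1,A_1)-\frac{2m}{10},$$
and the right side has expectation at least $0.37m$. Hence $\sum_jh_j\ge0.74m$, and $\sum_u\mathbb EZ_u\ge0.74\Delta/\pi\ge\Delta/5$. ∎

**Lemma 8.** *For $2\le u\le t$, we have $\mathbb EZ_u\le2\varepsilon\min\{r_u,\sqrt{r_u}\}+3D\sqrt\delta$.*

*Proof.* The vector $G_u$ is a function of the outside view of $u$. Run the algorithm again with the grades of $u$ redrawn from the same biases, and let $G'_u$ be the resulting vector. Put $Z=Z_u$ and $Z'=\sum_jG'_{u,j}\xi_{u,j}$, using the original scores.

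Given the biases, $G'_u$ is independent of these scores and is distributed as $G_u$. Hence
$$\mathbb EZ'=0,\qquad\mathbb EZ'^2=r_u\le D^2,\qquad\mathbb E|Z'|\le\min\{r_u,\sqrt{r_u}\}.$$
Also $\mathbb EZ^2\le\mathbb E|J|^2\le\Delta^2+\Delta\le D^2$.

Given the biases and both inputs, $Z$ and $Z'$ are the same function of the two outside views. So for every $y>0$, privacy gives
$$\Pr[Z>y]\le e^\varepsilon\Pr[Z'>y]+\delta,\qquad\Pr[Z<-y]\ge e^{-\varepsilon}\Pr[Z'<-y]-\delta .$$
Integrate over $0<y<Y$, and bound the remaining tails using $\max\{z-Y,0\}\le z^2/(4Y)$. The positive and negative parts of $Z'$ both have mean $\mathbb E|Z'|/2$, so
$$\mathbb EZ\le\frac{e^\varepsilon-e^{-\varepsilon}}2\,\mathbb E|Z'|+2\delta Y+\frac{D^2}{2Y}.$$
Take $Y=D/\sqrt\delta$. ∎

**Theorem 2.** *Let $\delta\le(3000t)^{-2}$. Suppose that an $(\varepsilon,\delta)$-private algorithm has probe complexity $B\le m/10$, and that each prevalent user makes at most $m/10$ errors with probability at least $0.9$. Then $t\ge\sqrt D/(200\varepsilon)$. If the probes are visible, then also*
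$$B=\Omega\Big(\frac m{\varepsilon t}+\frac{mD}{(\varepsilon t)^2}\Big).$$

*Proof.* Since $3tD\sqrt\delta\le\Delta/10$, Lemmas 7 and 8 give
$$\frac\Delta{20\varepsilon}\le\sum_{u=2}^t\min\{r_u,\sqrt{r_u}\}.$$
Always $r_u\le\Delta$, so the right side is at most $t\sqrt\Delta$. This proves the first claim.

With visible probes, at most $k$ of the values $G_{u,j}$ are nonzero for each $j$, so $\sum_ur_u\le k\Delta$. The right side is then at most $k\Delta$, and by Cauchy–Schwarz it is also at most $\sqrt{tk\Delta}$. Hence $k\ge1/(20\varepsilon)$ and $k\ge\Delta/(400\varepsilon^2t)$. Finally, $B=km/(10t)$. ∎

## 6 Algorithm R: Dishonest users

Dishonest users can defeat Algorithm **H** by the "bait and switch" described in [19]: they copy a sketch, join its cluster, and then vote falsely. We therefore replace votes by positive semidefinite matrices, which cannot cancel one another.

Keeping about $1/\alpha$ leading eigenvectors to capture the mean of an $\alpha$ fraction of the data is a device from list-decodable mean estimation [6]. We apply it repeatedly up a tree, much as matrix sketches are merged [16]. Put
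$$\gamma=\frac15\sqrt{\frac\rho\Lambda},\qquad d=\Big\lceil\frac{16}{\alpha\gamma^2}\Big\rceil,\qquad\beta=\frac{c_1\sqrt{d\Lambda}}{\gamma^2}.$$

**Tool: Estimating a projection.** Let $I$ be a set of positions, and let $a_u=x_u|_I/\sqrt{|I|}$, a Euclidean unit vector. Let $W\subseteq\mathbb R^I$ be a nonzero subspace of dimension at most $2d$, with orthogonal projection $\Pi$. By Cauchy–Schwarz, $H=\sum_{j\in I}\|\Pi e_j\|\le\sqrt{2d|I|}$.

In procedure EST$(W)$, user $u$ draws $N=\lceil16d\Lambda/\gamma^2\rceil$ independent positions $j$, with probabilities $\|\Pi e_j\|/H$. She reads them and returns the average $z_u$ of the vectors $Ha_{u,j}\Pi e_j/\|\Pi e_j\|$. Each such vector has mean $\Pi a_u$ and norm at most $\sqrt{2d}$. So $\mathbb E\|z_u-\Pi a_u\|\le\sqrt{2d/N}$, and McDiarmid's inequality gives w.h.p.
$$\|z_u-\Pi a_u\|\le\sqrt{2d/N}\,(1+\sqrt{2\Lambda})\le\gamma .\tag{5}$$

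**Tool: Matrix polls.** In a *matrix poll* on $W$, with rate $p'$ and noise level $\sigma'$, the included users send EST$(W)$. The system discards messages that lie outside $W$ or have norm above $2$. In an orthonormal basis of $W$ it forms $S=\sum_uz_uz_u^\top$ and publishes $S+Y$. Here $Y$ is symmetric, with independent centered Gaussian entries of standard deviation $8\sigma'\sqrt\Lambda$ on and above the diagonal.

One message changes $S$ by at most $4$ in Frobenius norm. So this is the Gaussian mechanism, used as in [8], and it is $(1/\sigma',e^{-\Lambda})$-private. Since $d\ge\Lambda$, the standard bound for Gaussian matrices gives w.h.p. $\|Y\|=O(\sigma'\sqrt{d\Lambda})$ in operator norm. We always have $p't\ge\beta\sigma'$, so w.h.p.
$$\|Y\|\le\gamma^2p't/4 .\tag{6}$$

**Algorithm description.**

> **Algorithm R**
> 1. Run Algorithm **C**.
> 2. Split the $M$ positions into $\lceil M/d\rceil$ sets of size at most $d$, and make them the leaves of a balanced binary tree. Let $I_v$ be the set of positions under node $v$. At a leaf, set $V_v=\mathbb R^{I_v}$.
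> 3. At each internal node $v$, bottom up, let $W_v$ be the direct sum of the children's subspaces. Run a matrix poll on $W_v$. Let $V_v$ be spanned by eigenvectors for the $d$ largest eigenvalues of the published matrix. If $\dim W_v\le d$, let $V_v=W_v$.
> 4. Each user runs EST$(V_{\mathrm{root}})$, lets $y$ be the signs of the result, and outputs $\mathrm{Decode}(y)$.

**Analysis.** Fix a prevalent user $i$, and let $\mu$ be the average of $x_u$ over $u\in P(i)$.

**Lemma 9.** *W.h.p., whatever the dishonest users do, the Euclidean distance from $\mu$ to $V_{\mathrm{root}}$ is at most $\sqrt{\rho M}$.*

*Proof.* Fix an internal node $v$, and let $g\in W_v$ be any unit vector orthogonal to $V_v$. W.h.p. at most $2p'n$ users are included, so $\operatorname{tr}S\le8p'n$. The matrix $S$ is positive semidefinite. By Weyl's inequality and (6),
$$g^\top Sg\le\lambda_{d+1}(S+Y)+\|Y\|\le\frac{8p'n}d+2\|Y\|\le\gamma^2p't .$$

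Let $T$ be the set of included members of $P(i)$. W.h.p. $|T|\le2p't$, and by (5) none of their messages is discarded. Thus $\sum_{u\in T}\langle g,z_u\rangle^2\le g^\top Sg$. Since $\langle g,a_u\rangle=\langle g,\Pi a_u\rangle$, Cauchy–Schwarz and (5) give
$$\Big|\sum_{u\in T}\langle g,a_u\rangle\Big|\le\sqrt{|T|\,g^\top Sg}+\gamma|T|\le4\gamma p't .$$

We have $\gamma^2p't\ge c_1\Lambda$. So by Bernstein's inequality, w.h.p. every coordinate of $\sum_{u\in T}x_u-p't\mu$ is at most $\gamma p't$ in absolute value. Combining the two bounds,
$$|\langle g,\mu|_{I_v}\rangle|\le5\gamma\sqrt{|I_v|}.$$
None of the events used here depends on $g$.

Let $\ell_v$ be the squared distance from $\mu|_{I_v}$ to $V_v$. It is zero at the leaves. If $v$ has children $v',v''$, the squared distance to $W_v$ is $\ell_{v'}+\ell_{v''}$. So Pythagoras' theorem gives
$$\ell_v\le\ell_{v'}+\ell_{v''}+25\gamma^2|I_v| .$$
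Each position lies under at most $\Lambda$ internal nodes. Hence $\ell_{\mathrm{root}}\le25\gamma^2\Lambda M=\rho M$. ∎

**Theorem 3.** *For suitable $p'$ and $\sigma'$, Algorithm **R** is $(\varepsilon,\delta)$-private. With any number of dishonest users, with probability at least $1-1/(16mn)$ every prevalent user makes fewer than $10^4D$ errors. The probe complexity is $\tilde O(1/\alpha)$ times the corresponding bound of Theorem 1. With hidden probes, the condition on $t$ is the same as there.*

*Proof.* By Lemma 3(a), $\|x_i-\mu\|\le2\sqrt{\rho M}$. By Lemma 9, $x_i$ is within $3\sqrt{\rho M}$ of its projection on $V_{\mathrm{root}}$. By (5), the vector $z_i$ of Step 4 satisfies $\|\sqrt Mz_i-x_i\|\le4\sqrt{\rho M}$. Each wrong sign contributes at least $1$ to the square of this distance. So $y$ has at most $16\rho M$ errors, and Lemma 3(b) applies.

There are $Q'\le M/d$ matrix polls, so $\beta^2Q'=O(\Lambda^5D)$. If $Q'\ge1$, choose their parameters as follows.

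- With hidden probes, take $\sigma'=1$ and $p'=\beta/t$. Then $p'\sqrt{Q'\Lambda}=O(\Lambda^3\sqrt D/t)$. By (3), $p'\le1/2$ and Lemma 1(a) applies.
- With visible probes, take $p'=c\big(\frac{\beta\Lambda}{\varepsilon t}+\frac{\Lambda^6D}{(\varepsilon t)^2}\big)$ and $\sigma'=p't/\beta$. Then $(\sigma'\varepsilon/60)^2\ge2\max\{p'Q'\Lambda,\Lambda^2\}$, so Lemma 1(b) applies. If $p'>1/2$, all objects are probed instead.

Together with Lemma 3, this gives privacy.

In both cases $p'=\tilde O(p/\sqrt\alpha)$. After Step 1, a user reads $N\cdot O(p'Q'+\Lambda)=\tilde O(p'M+1/\alpha)$ bits. The total number of probes is thus $\tilde O(pm/\sqrt\alpha+\kappa/\alpha)$. ∎

## 7 Removing the trusted system

Finally, suppose there is no system. Users toss private coins, probe on their own, and communicate only through the billboard. The definition of privacy is unchanged, so each user must protect her own posts.

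**Tool: Simulation by randomized response.** We use the following result [17, 23]. Suppose that an interactive party with finite communication is $(\varepsilon,\delta)$-private on two inputs, indexed by a bit $b$. Then on these inputs she can be simulated exactly, against every environment, by a party who is given only one random *signal*. With probability $\delta$ the signal openly reveals $b$. Otherwise it is a bit that equals $b$ with probability $e^\varepsilon/(1+e^\varepsilon)$.

**Theorem 4.** *Suppose there is no trusted system and all users are honest.*

*(a) If $t\ge c\Lambda^4\sqrt{mn}/\varepsilon$, there is an $(\varepsilon,\delta)$-private algorithm, even with visible probes, that has the accuracy of Theorem 1 and uses $\tilde O(\kappa/\alpha)\le\tilde O(1/\alpha^2)$ probes.*

*(b) Let $m\ge100$ and $\delta\le1/(100n)$. Suppose that an $(\varepsilon,\delta)$-private algorithm with finite communication uses $B\le m/10$ probes, and that each prevalent user makes at most $m/10$ errors with probability at least $0.9$. Then $t\ge\sqrt{mn}/(400\varepsilon)$.*

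*Proof.* (a) Run Algorithm **R**, using pieces of one object in Algorithm **C**. There are now at most $2m\Lambda$ histogram polls, and each has a public set of at most $L^2$ possible messages.

Users toss their own inclusion coins. An included user forms her contribution: the indicator vector of her message, or the matrix $z_uz_u^\top$, or zero if she has no valid message. She adds Gaussian noise of standard deviation $8\sigma\sqrt\Lambda$ to each entry, symmetrically for a matrix, and posts the result. The sum of the posts replaces the noisy counts or the noisy matrix.

In a poll of rate $p$, the standard deviation of the total noise is w.h.p. at most $8\sigma\sqrt{2pn\Lambda}$. The accuracy proofs use the noise only through the bound $pt/100$ and through (6). So they hold if $pt\ge\bar\beta\sigma\sqrt{2pn}$, where $\bar\beta=c_1\Lambda$ for histogram polls and $\bar\beta=\beta$ for matrix polls. For each kind of poll, take $\sigma=120\Lambda/\varepsilon$ and $p=2\bar\beta^2\sigma^2n/t^2$.

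If there are $Q$ polls of one kind, then $\bar\beta^2Q=O(\Lambda^5m)$. Thus $pQ=O(\Lambda^7mn/(\varepsilon t)^2)\le1/2$. The proof of Lemma 1(b) now gives privacy. Each user takes part in $O(\Lambda)$ polls. Each of these, and the final step, costs her $\tilde O(\kappa/\alpha)$ probes.

(b) Give user 1 a uniformly random vector $v$. Give each other user $v$ independently with probability $a=\min\{1,100\alpha\}$, and the all-ones vector otherwise. User 1 is prevalent with probability at least $0.99$.

For fixed $v$, replace every other user by her simulator for these two inputs. With probability at least $0.88$, no signal is revealing and $\mathrm{dist}(\hat A_1,v)\le m/10$.

For $w\in\{\pm1\}^B$, consider the run in which the probes of user 1 are answered from the string $w$. Let $\mathcal E_w$ be the event that, in this run, no signal is revealing and her output is within $m/10$ of $v$. The real run coincides with one of these $2^B$ runs, so $\sum_w\Pr[\mathcal E_w]\ge0.88$.

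Let $\Pr_0$ refer to the case in which all other users hold the all-ones vector. A non-revealing signal is then a bit with mean $1/(1+e^\varepsilon)\in[\frac14,\frac12]$. In our instance its mean differs from this by at most $a\varepsilon/2$. So its likelihood ratio has second moment at most $1+2a^2\varepsilon^2$. The signals are independent, and Cauchy–Schwarz gives
$$\Pr[\mathcal E_w\mid v]\le e^{na^2\varepsilon^2}\sqrt{\Pr\nolimits_0[\mathcal E_w\mid v]} .$$

Under $\Pr_0$, the output in run $w$ is independent of $v$. So by Hoeffding's inequality, $\Pr_0[\mathcal E_w]\le e^{-0.32m}$. Averaging over $v$ and summing over $w$, we get
$$0.88\le2^{m/10}\,e^{na^2\varepsilon^2-0.16m}.$$
Hence $na^2\varepsilon^2\ge0.08m$. Since $a\le100t/n$, the claim follows. ∎

## References

1. N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: an interactive recommendation system. In *SPAA*, 2006.
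2. B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. Tuttle. Collaborate with strangers to find own preferences. In *SPAA*, 2005.
3. S. Banerjee, N. Hegde, and L. Massoulié. The price of privacy in untrusted recommendation engines. arXiv:1207.3269, 2012.
4. M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.
5. W.-N. Chen, D. Song, A. Özgür, and P. Kairouz. Privacy amplification via compression. In *NeurIPS*, 2023.
6. I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. In *NeurIPS*, 2021.
7. C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. In *FOCS*, 2010.
8. C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. In *STOC*, 2014.
9. B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: tight approximation ratios. In *NeurIPS*, 2020.
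10. S. Gilbert, R. Guerraoui, F. M. Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *SPAA*, 2010.
11. S. Gilbert, X. Liu, and H. Yu. On differentially private online collaborative recommendation systems. arXiv:1510.08546, 2015.
12. A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.
13. P. Jain, O. Thakkar, and A. Thakurta. Differentially private matrix completion revisited. In *ICML*, 2018.
14. M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: incentives and privacy. In *ITCS*, 2014.
15. A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.
16. E. Liberty. Simple and deterministic matrix sketching. In *KDD*, 2013.
17. X. Lyu. Composition theorems for interactive differential privacy. In *NeurIPS*, 2022.
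18. A. Narayanan and V. Shmatikov. Robust de-anonymization of large sparse datasets. In *IEEE Symp. on Security and Privacy*, 2008.
19. A. Nisgav and B. Patt-Shamir. Improved collaborative filtering. In *ISAAC*, 2011.
20. N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. In *COLT*, 2024.
21. J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.
22. G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.
23. S. Vadhan and W. Zhang. Concurrent composition theorems for differential privacy. In *STOC*, 2023.
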